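# The Necessity of Complexity in Large Cross-Sections with Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether heavily parameterized return prediction models are necessary or merely convenient. Expected returns are a function of $d$ characteristics, drawn from the Gaussian prior associated with random Fourier features. Noise is Gaussian, and characteristics have an idiosyncratic component. A model is trained on $N\ge d^{2+\epsilon}$ stocks over $T$ periods, with $NT$ polynomial in $d$. We prove that order $NTd\log d$ bits are necessary and sufficient for the trained model to miss no feasible strategy with a diverging Sharpe ratio. The lower bound covers every learning algorithm. For models with polynomially bounded sensitivity to their parameters, it requires order $d$ parameters per observation. We also derive the exact asymptotic trade-off between size and performance when periods and characteristics are independent, the cross-asset covariance is well conditioned, and $NT$ lies well between two positive integer powers of $d$. The trade-off has two overparameterized steps. On the first, an optimal model stores regression coefficients. On the second, it stores a noisy copy of the training panel.

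**Keywords:** Portfolio choice, machine learning, overparameterization, memorization, rate-distortion theory, stock cross-section

**JEL:** C11, C45, C58, G11, G12

## 1 Introduction

Large statistical models have become a standard tool for forecasting stock returns. Kelly, Malamud, and Zhou (2024) give conditions under which a tuned ridge regression keeps improving as signals are added. Didisheim, Ke, Kelly, and Malamud (2022, henceforth DKKM) extend this "virtue of complexity" to a panel of $N$ stocks and $T$ periods. They define complexity as $c=P/(NT)$, the number of parameters per observation, and find that Sharpe ratios rise until $c$ is of order one.

These results compare ridge regressions of different widths. They leave open whether a better algorithm could do as well with a small model. There is a reason to expect that it could. In the economy we study, the panel contains only $O(NT)$ bits of information about expected returns, so a model with $c\gg1$ appears to have little left to store.

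We show that this expectation is wrong in a large cross-section. Expected returns are drawn from the Gaussian prior associated with random Fourier features of $d$ characteristics, and noise is Gaussian. Characteristics may be persistent and correlated, provided that they have an idiosyncratic component. The learning algorithm is arbitrary, and we restrict only the amount of information $B$ that the trained model retains. We measure its loss by the squared Sharpe ratio of the best feasible strategy that it misses, with risk measured by conditional variance.

Our first result (Theorem 2) is that, for $NT$ polynomial in $d$, this loss is at least

$$
\frac{N}{Cd^{2}}\exp\Big(-\frac{CB}{NTd}\Big).
$$

When $N\ge d^{2+\epsilon}$, the smallest model with a bounded loss has size of order $NTd\log d$. Under a polynomial Lipschitz condition, its complexity $c$ must be of order at least $d$. Up to a constant, it needs as many parameters as there are entries in the panel of characteristics.

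Breadth drives this conclusion. High-order interactions of characteristics lie far beyond what DKKM call the limits to learning, and the learnable part of them adds almost nothing to the $R^2$ of one stock. A portfolio collects this small gain $N$ times. Collecting it requires remembering the individual observations.

Our second result (Theorem 4) gives the exact asymptotic loss. It assumes independent periods and characteristics, a Gaussian copula with well-conditioned cross-asset covariance, and $d^{m+\epsilon}\le NT\le d^{m+1-\epsilon}$ for an integer $m\ge1$. The loss falls in a step at $B\asymp d^{m+1}$ and in another at $B\asymp NTd$. The second step solves a compression problem for a single characteristic. For independent normal characteristics we solve that problem explicitly (Proposition 5).

These losses are differences of squared Sharpe ratios, and the loss per stock vanishes. Theorem 6 treats a prior with interactions of a single order $\ell\ge3$, under the same design and with $NT\le d^{\ell-1-\epsilon}$. There, every model of size $o(NTd)$ earns a vanishing *fraction* of the feasible Sharpe ratio.

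This paper contributes to the debate on complexity in asset pricing (Nagel, 2025; Kelly and Malamud, 2025; Guo et al., 2026). Afsharhajari and Li (2026) find empirically that sparse selection from a very large feature set can match dense models. Our lower bound covers such selection in the economies we study. Martin and Nagel (2022), Da, Nagel, and Xiu (2022), and Chen, Kelly, and Malamud (2025) study the wedge between infeasible and feasible performance. We study the size needed to attain the feasible level.

The closest work is in learning theory. With $n$ observations, Brown et al. (2021) prove that $\Omega(nd)$ bits must be memorized in tasks built from rare clusters, and Feldman, Kornowski, and Lyu (2025) extend that analysis. In those tasks a test point shares a cluster with a few training points. Our setting is Gaussian kernel regression with no cluster structure, and we obtain the exact trade-off. Bubeck and Sellke (2021) show that order $nd$ parameters, up to logarithms, are needed for smooth interpolation. That is a requirement on in-sample fit, whereas ours comes from out-of-sample performance alone. Cheng, Duchi, and Kuditipudi (2022) and Cheng and Barber (2026) show when training error must be small, without bounding model size. Zhu and Lafferty (2018) obtain exact storage trade-offs in a Gaussian sequence model, which is the analog of our first step.

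The proofs borrow several ideas. The reduction to compressing a posterior mean is classical (Wolf and Ziv, 1970), and the decomposition by polynomial degree follows Ghorbani et al. (2021). Lemma 1 is a variant of small-ball bounds for random tensors (Bhaskara et al., 2014; Vershynin, 2020). Lemma 4 adapts Mikulincer (2020) to dependent observations. The refinement argument in Appendix E is modeled on Frieze and Kannan (1999) and Raghavendra and Tan (2012).

Section 2 sets up the economy, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Environment

### 2.1 Assumptions on Returns and Characteristics

We stack the $n=NT$ training observations into a matrix of characteristics $X\in\mathbb R^{n\times d}$, with rows $x_i$, and a vector of subsequent returns $R\in\mathbb R^n$. The investor then sees a new cross-section $Y\in\mathbb R^{N\times d}$, with rows $y_j$, and trades. Information is measured in nats, and $h$ denotes differential entropy.

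**Assumption 1** *Returns satisfy $R_i=f(x_i)+\varepsilon_i$ and $R_j^{new}=f(y_j)+\varepsilon_j^{new}$, with i.i.d. standard normal noise. The function $f$ is a centered Gaussian process with covariance*

$$
k(x,y)=b\exp\big(-\gamma|x-y|^2/(2d)\big),\tag{1}
$$

*where $b,\gamma>0$ are fixed. The function, the noise, and the characteristics are mutually independent.*

This is the infinite-width limit of a regression with isotropic coefficients on the features $\cos(\theta'x)$ and $\sin(\theta'x)$, where $\theta\sim N(0,\gamma I/d)$ (Rahimi and Recht, 2007). DKKM use such features, with several bandwidths and an additional ranking step that we do not model.

**Assumption 2** *There are a constant $\kappa\ge1$ and a state variable $\mathcal Z$, with $(X,Y,\mathcal Z)$ independent of $f$ and the noise, such that:*

*(i) $h(X\mid\mathcal Z)\ge-\kappa nd$.*

*(ii) Given $\mathcal Z$, the matrix $Y$ is independent of $X$, and each of its rows has independent entries with variances in $[1/\kappa,\kappa]$.*

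*(iii) All entries of $X$ and $Y$ have second moments at most $\kappa$. Either they are all bounded by $\kappa$, or the conditional laws in (ii) are normal.*

For example, let $(X,Y)$ be jointly Gaussian, with second moments at most $\kappa$ and covariance at least $I/\kappa$. Write it as $\mathcal Z$ plus independent $N(0,1/\kappa)$ entries. Then Assumption 2 holds. It thus allows persistence, strong factors, and correlation among characteristics.

Our exact results use the following special case, in which the cross-asset covariance structure of DKKM applies to the raw characteristics.

**Assumption 3** *In each period, including the new one, the characteristics are $\varphi(\Sigma_0^{1/2}G_t)$, with $\varphi$ applied entrywise. The matrices $G_t\in\mathbb R^{N\times d}$ are independent and have i.i.d. standard normal entries. The correlation matrix $\Sigma_0$ has eigenvalues in $[1/\kappa,\kappa]$. Either $\varphi(z)=z$ (normal scores), or $\varphi(z)=\sqrt3(2\Phi(z)-1)$ with $\Phi$ the normal distribution function (population ranks).*

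Under Assumption 3, the columns of $X$ are i.i.d. copies of a vector $\xi\in\mathbb R^n$. We write $\Omega=\operatorname{Cov}(\xi)=I_T\otimes\Sigma$, and $\Omega^{\circ\ell}$ for the entrywise $\ell$-th power of $\Omega$.

### 2.2 Measuring the Size of a Model

A *model* is a pair $M=(\omega,J)$. The seed $\omega$ is independent of the economy. The trained state $J$ is a discrete function of $(X,R,\omega)$. The *size* of the model is the entropy $H(J\mid\omega)$, so a state that fits in $B$ bits has size at most $B\log2$.

The seed is free, and so are computation and knowledge of the prior. The model may trade any square-integrable portfolio $\pi=\pi(M,Y)\in\mathbb R^N$. In particular, the position in one stock may depend on the characteristics of all stocks.

We evaluate portfolios by

$$
SR(\pi)=\frac{\mathcal E(\pi)}{\sqrt{\mathcal L(\pi)}},\qquad \mathcal E(\pi)=E[\pi'R^{new}],\qquad \mathcal L(\pi)=E|\pi|^2 .\tag{2}
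$$

Expectations include the draw of $f$. The leverage $\mathcal L$ is the expected variance of the portfolio return given $f$, $Y$, and $\pi$. DKKM use it to approximate variance in a diversified cross-section. Appendix F also treats the variance that comes from moving conditional means.

The posterior mean of $f$ is the kernel ridge regression

$$
\hat f=\sum_{i=1}^n\alpha_i\,k(x_i,\cdot),\qquad \alpha=(I+K)^{-1}R,\qquad K=\big(k(x_i,x_j)\big)_{i,j\le n}.\tag{3}
$$

**Proposition 1** *Under Assumption 1, the largest feasible squared Sharpe ratio is $SR_*^2=E|\hat f(Y)|^2$. For a model $M$, let*

$$
\pi^\perp=\hat f(Y)-E[\hat f(Y)\mid M,Y].
$$

*The best portfolio of the model has squared Sharpe ratio $SR_*^2-E|\pi^\perp|^2$. The feasible portfolio $\pi^\perp$ has squared Sharpe ratio $E|\pi^\perp|^2$, and $E[\pi'\pi^\perp]=0$ for every portfolio $\pi$ of the model.*

Let $SR(B)$ be the supremum of (2) over models of size at most $B$, and define

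$$
\operatorname{Gap}(B)=SR_*^2-SR(B)^2 .
$$

A diverging gap means that every such model misses a near-arbitrage that can be built from the same training data. The ratio $\operatorname{Gap}(B)/N$ is also the smallest excess mean squared forecast error, per stock, relative to (3).

## 3 Theoretical Properties of Size-Constrained Portfolios

Throughout, $C$ denotes a constant that depends only on the fixed parameters $b,\gamma,\kappa,\ell,m,\epsilon,L$. It may change from line to line. Limits are taken as $d\to\infty$.

### 3.1 The Necessity of Complexity

**Theorem 2 (Necessity of Complexity)** *Let Assumptions 1 and 2 hold.*

*(i) If $\ell\ge2$ is an integer and $n\le\frac12\lfloor d/\ell\rfloor^{\ell-1}$, then for all $B\ge0$,*

$$
\operatorname{Gap}(B)\ \ge\ \frac{Nn}{Cd^{\ell}}\exp\Big(-\frac{CB}{nd}\Big).\tag{4}
$$

*(ii) If $d^{2+\epsilon}\le N\le n\le d^L$ for fixed $\epsilon,L>0$, then for large $d$,*

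$$
\operatorname{Gap}(C^{-1}nd\log d)\ge d^{\epsilon/2},\qquad \operatorname{Gap}(Cnd\log d)\le 1/d .
$$

The logarithm in part (ii) is the cost of writing down one real number to polynomial accuracy. It disappears when we count parameters.

**Corollary 3** *In the setting of Theorem 2(ii), let $\pi_\theta(\omega,Y)$ be a family of portfolios indexed by $\theta\in[-1,1]^P$, and let $\hat\theta$ be any estimator. Suppose that*

$$
|\pi_{\theta_1}-\pi_{\theta_2}|\le\Lambda(\omega,Y)\,\|\theta_1-\theta_2\|_\infty,\qquad E\Lambda^2\le d^L\mathcal L(\pi_{\hat\theta}).
$$

*If $c=P/(NT)\le d/C$, then $SR_*^2-SR(\pi_{\hat\theta})^2\ge d^{\epsilon/2}-1$ for large $d$.*

The regression (3) is determined by $n(d+1)$ numbers, so it has the smallest possible order of complexity. By comparison, the information that the data carry about $f$ is $\frac12E\log\det(I+K)\le nb/2$. The necessary size exceeds this amount by a factor of order $d\log d$.

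### 3.2 The Exact Size Frontier

Suppose that Assumption 3 holds and that, for a fixed integer $m\ge1$ and a fixed $\epsilon>0$,

$$
d^{m+\epsilon}\le n\le d^{m+1-\epsilon}.\tag{5}
$$

There are $D_\ell=\binom d\ell$ interactions of order $\ell$, and their limiting prior variance is $b_\ell=be^{-\gamma}\gamma^\ell/\ell!$. Define

$$
\Gamma=\Big(I+\sum_{j>m}b_j\Omega^{\circ j}\Big)^{-1},\qquad v_\ell=\operatorname{tr}(\Gamma\Omega^{\circ\ell}),\qquad S_\ell=\frac{Nb_\ell^2v_\ell}{D_\ell}\asymp\frac{Nn}{d^\ell}.\tag{6}
$$

The frontier involves a compression problem for a single characteristic. Let $u\sim N(0,\Gamma)$. A *summary* is a pair of random variables $(W,U)$ such that $u$ is a function of $W$ and $W$ is independent of $\xi$. One can think of $W$ as the choice of what to record about $\xi$, and of $U$ as the record. Set

$$
\hat\xi=E[\xi\mid W,U],\qquad \hat\Omega=E[\hat\xi\hat\xi'\mid W],
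$$

and define

$$
\Delta_\ell(r)=1-\frac1{v_\ell}\sup\Big\{E[u'\hat\Omega^{\circ\ell}u]\ :\ I(\xi;U\mid W)\le rn\Big\}.\tag{7}
$$

**Theorem 4 (Size Frontier)** *Let Assumptions 1 and 3 and condition (5) hold, and fix $r\in[0,\infty)$.*

*(i) If $B/D_{m+1}\to r$ and $B/(d^m\log d)\to\infty$, then*

$$
\operatorname{Gap}(B)=S_{m+1}\big(e^{-2r}+o(1)\big).
$$

*(ii) If $B/(nd)\to r$ and $B/(d^{m+1}\log d)\to\infty$, then*

$$
\operatorname{Gap}(B)=S_{m+2}\big(\Delta_{m+2}(r)+o(1)\big).
$$

The two parts reflect different ways to store a forecast. Interactions of order $m+1$ have fewer coefficients than the panel has entries. The estimated coefficients are approximately Gaussian, and quantizing them is optimal. Interactions of order $m+2$ have more coefficients than the panel has entries. It is then optimal to store a summary of each column of $X$ and recompute the coefficients from these summaries. No joint encoding of the columns does better to first order.

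### 3.3 What the Optimal Model Stores

**Proposition 5** *Let Assumption 3 hold, let $\ell\ge3$, and let $C^{-1}I\preceq\Gamma\preceq I$.*

*(i) For all $r>0$,*

$$
\max\{1-C\sqrt r,\ C^{-1}e^{-2r}\}\ \le\ \Delta_\ell(r)\ \le\ \frac{C}{e^{2r}-1}.
$$

*(ii) Suppose that $\varphi(z)=z$, $\Sigma=I$, and $\Gamma$ is a multiple of $I$, as it then is in (6). For $z\sim N(0,1)$ and $r>0$,*

$$
1-\Delta_\ell(r)=E[z^2\rho(z)^\ell],\qquad \rho(z)=\arg\max_{0\le\rho<1}\big\{z^2\rho^\ell+\lambda\log(1-\rho)\big\},\tag{8}
$$

*where $\lambda$ solves $-\frac12E\log(1-\rho(z))=r$. The function $\rho$ vanishes for $|z|$ below a threshold. Above the threshold it is at least $1-e^{-y_\ell}$, where $y_\ell>0$ solves $e^y=1+\ell y$.*

The vector $u$ approximates $\alpha=R-\hat f(X)$, the vector of in-sample residuals. In (8), $z$ is therefore a standardized residual, and $\rho(z)$ is the share of the variance of that observation's characteristics that the model retains. On the second step, the model forgets ordinary observations and remembers surprising ones in detail. For $\ell=3$, every remembered observation has $\rho>0.85$, however small $r$ is.

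Theorem 4 and Proposition 5 also show how breadth determines the necessary size.

- If $Nn\ll d^{m+1}$, a model of size $o(n)$ has a vanishing gap. This covers a single time series.
- If $d^{m+1}\ll Nn\ll d^{m+2}$, the necessary size is $d^{m+1}\gg n$, up to a logarithm.
- If $Nn\gg d^{m+2}$, every model of size $O(nd)$ has a diverging gap.

In the last case, a stock-by-stock regression on $o(d^{m+2})$ features chosen independently of the data loses at least $S_{m+2}(1-o(1))$ (Appendix F). Such regressions need polynomially more parameters than the optimal model.

### 3.4 Purely Non-linear Predictability

For $A\subset\{1,\dots,d\}$, write $x_A=\prod_{a\in A}x_a$, and let

$$
Q_\ell(x,y)=D_\ell^{-1}\sum_{|A|=\ell}x_Ay_A .
$$

The kernel $bQ_\ell$ describes an economy whose signals are the interactions of order $\ell$, with i.i.d. normal coefficients.

**Theorem 6** *Let Assumptions 1 and 3 hold with $k$ replaced by $bQ_\ell$. Suppose that $\ell\ge3$ and $n\le d^{\ell-1-\epsilon}$. Define $v_\ell$ and $\Delta_\ell$ using $\Gamma=(I+b\Omega^{\circ\ell})^{-1}$. Then $SR_*^2\asymp Nn/d^\ell$ and, for each fixed $r>0$,*

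$$
SR(rnd)^2/SR_*^2=1-\Delta_\ell(r)+o(1).
$$

*In particular, $SR(B)/SR_*\to0$ whenever $B=o(nd)$.*

For example, take $\ell=3$, a fixed training window, and $N\asymp d^{3/2}$. Ridge regression earns a Sharpe ratio of order one. Every model that stores $o(d)$ bits per observation earns a Sharpe ratio that tends to zero.

## 4 Conclusion

Under the Gaussian prior behind random Fourier features, a sufficiently broad cross-section makes overparameterization necessary. A model that misses no feasible near-arbitrage must be about as large as its training panel. Under Assumption 3 and condition (5), we have also identified asymptotically optimal models at both overparameterized steps.

Several questions remain. We have not found the exact frontier when $NT$ is proportional to a power of $d$, although Theorem 2 covers that case. Our results rely on a dense Gaussian prior, and sparse economies can admit small models. Finally, the results concern growth rates, and the size of the gap in actual stock data is an empirical question.

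## A Preliminary Calculations

We write $\operatorname{mmse}(V\mid M)=E|V-E[V\mid M]|^2$. Its square root is a seminorm in $V$ that is bounded by the $L^2$ norm. We write $\mathsf G$ for the standard normal law in any dimension, $\operatorname{KL}$ for relative entropy, and $\mathcal W_2$ for the quadratic Wasserstein distance. Besides Gaussian concentration and the Gaussian Poincaré inequality, we use five known results.

**Fact 1** (Li and El Gamal, 2018). If $U$ is generated from the data and $I((X,R);U)\le B$, then $U$ can be realized as a function of a model of size at most $B+\log(1+B)+4$. Conversely, a model of size $B$ satisfies $I((X,R);M)\le B$.

**Fact 2** (Cover and Thomas, 2006, Chapter 10). Let $V\in\mathbb R^D$ satisfy $E|V|^2\le v$. Adding suitable Gaussian noise gives $U$ with $I(V;U)\le B$ and $\operatorname{mmse}(V\mid U)\le ve^{-2B/D}$. If $V\sim N(0,vI/D)$, no $U$ with $I(V;U)\le B$ does better.

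**Fact 3** (Talagrand, 1996). We have $\mathcal W_2^2(\nu,\mathsf G)\le2\operatorname{KL}(\nu\|\mathsf G)$. Hence $\mathcal W_2^2(\nu,\mu)\le2\Lambda^2\operatorname{KL}(\nu\|\mu)$ when $\mu$ is a $\Lambda$-Lipschitz image of $\mathsf G$. This applies to the law of $\xi$.

**Fact 4** (Ledoux, Nourdin, and Peccati, 2015, Proposition 3.1). If $F$ is centered and $E[F\psi(F)]=E[\Theta\nabla\psi(F)]$ for all smooth test functions $\psi$, then $\mathcal W_2^2(F,\mathsf G)\le E\|\Theta-I\|_{HS}^2$.

**Fact 5** (Powers and Størmer, 1970). For positive semi-definite matrices, $\|H_1^{1/2}-H_2^{1/2}\|_{HS}^2\le\|H_1-H_2\|_1$, where $\|\cdot\|_1$ is the trace norm.

We also use repeatedly that, given the characteristics and $\mathcal Z$,

$$
\alpha\sim N\big(0,(I+K)^{-1}\big),\qquad (I+K)^{-1}\preceq I.\tag{9}
$$

**Proof of Proposition 1.** We have $E[R^{new}\mid X,R,Y,\omega]=\hat f(Y)$. Thus $\mathcal E(\pi)=E[\pi'\hat f(Y)]$ for every feasible $\pi$. The portfolios of a model form a closed subspace of $L^2$, and the projection of $\hat f(Y)$ on it is $E[\hat f(Y)\mid M,Y]$. All claims follow from the Cauchy–Schwarz inequality and the Pythagorean theorem. □

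## B Proofs of Theorem 2 and Corollary 3

**Lemma 1** *Fix an integer $j\ge1$ and constants $\rho,L>0$. There is $\sigma>0$ with the following property for all $q\ge1$. Let $0\preceq H\preceq I$ act on $(\mathbb R^q)^{\otimes j}$, with $\operatorname{tr}H\ge\rho q^j$. Let $g=g_1\otimes\dots\otimes g_j$ have independent standard normal factors. Then*

$$
\Pr(g'Hg<\sigma q^j)\le e^{-Lq}.
$$

**Proof.** For $j=1$, concavity of the logarithm gives

$$
Ee^{-g'Hg/\sigma}=\det(I+2H/\sigma)^{-1/2}\le(1+2/\sigma)^{-\rho q/2}.
$$

The probability is therefore at most $e^q(1+2/\sigma)^{-\rho q/2}$, which suffices for small $\sigma$.

For $j>1$, put $H_1=(g_1\otimes I)'H(g_1\otimes I)$. Then $\|H_1\|\le|g_1|^2$ and $\operatorname{tr}H_1=q^{j-1}g_1'\bar Hg_1$, where the normalized partial trace $\bar H$ satisfies $0\preceq\bar H\preceq I$ and $\operatorname{tr}\bar H\ge\rho q$. Outside an event of probability $2e^{-(L+2)q}$, we have $|g_1|^2\le C_1q$ and $g_1'\bar Hg_1\ge\sigma_1q$ for constants $C_1,\sigma_1>0$. Apply the induction hypothesis to $H_1/(C_1q)$, with parameters $\sigma_1/C_1$ and $L+2$. The total failure probability is at most $3e^{-(L+2)q}\le e^{-Lq}$. □

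**Proof of Theorem 2(i).** Fix a model of size at most $B$ and one row $y$ of $Y$. We show that the corresponding entry of $\pi^\perp$ has second moment at least $C^{-1}nd^{-\ell}e^{-CB/(nd)}$. Summing over stocks gives (4).

*Step 1: Coefficients of the forecast.* Given $\mathcal Z$, the row $y$ has a product law $\nu=\bigotimes_a\nu_a$, with means $\mu_a$ and variances $\sigma_a^2$. It is the case that $Y$ is independent of $(X,R,M)$ given $\mathcal Z$. The functions $e_A(y)=\prod_{a\in A}(y_a-\mu_a)/\sigma_a$ are orthonormal in $L^2(\nu)$. By conditioning on $\mathcal Z$ and Bessel's inequality, the second moment in question is at least

$$
\sum_{|A|=\ell}\operatorname{mmse}\big(\langle\hat f,e_A\rangle\mid M,\mathcal Z\big).\tag{10}
$$

Let $\eta_a(s)$ be the mean of $(y_a-\mu_a)/\sigma_a$ when $\nu_a$ is tilted by $e^{-\gamma(s-y_a)^2/(2d)}$. Let $w(x)=b^{-1}\int k(x,y)\,\nu(dy)\le1$. Because $k$ is a product kernel,

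$$
\langle\hat f,e_A\rangle=bd^{-\ell}\sum_i\tilde\alpha_i\,\tilde x_{i,A},\qquad \tilde\alpha_i=\alpha_iw(x_i),\qquad \tilde x_{ia}=d\,\eta_a(x_{ia}).\tag{11}
$$

In the normal case, $\eta_a(s)=\gamma\sigma_a(s-\mu_a)/(d+\gamma\sigma_a^2)$. In the bounded case, the tilted density relative to $\nu_a$ lies between $e^{-2\gamma\kappa^2/d}$ and $e^{2\gamma\kappa^2/d}$. The derivative of $\eta_a$ is the tilted variance times $\gamma/(d\sigma_a)$. In both cases, $E\tilde x_{ia}^2\le C$ and the map $x_{ia}\mapsto\tilde x_{ia}$ has derivative at least $1/C$. Assumption 2(i) then gives $h(\tilde X\mid\mathcal Z)\ge-Cnd$, and so

$$
E\operatorname{KL}(P_{\tilde X\mid\mathcal Z}\,\|\,\mathsf G)\le Cnd.\tag{12}
$$

*Step 2: The weights reveal little.* Jensen's inequality gives $-E\log w(x_i)\le2\gamma\kappa$. Given $(X,\mathcal Z)$, the vector $\tilde\alpha$ is centered normal, with a covariance $\Xi\preceq I$. By (9),

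$$
I(X;\tilde\alpha\mid\mathcal Z)\le E\operatorname{KL}(N(0,\Xi)\|\mathsf G)\le-\tfrac12E\log\det\Xi\le nb/2+2\gamma\kappa n .
$$

Also $I(X;M\mid\mathcal Z,\tilde\alpha)\le B$. Adding these bounds to (12),

$$
E\operatorname{KL}(P_{\tilde X\mid\mathcal Z,\tilde\alpha,M}\,\|\,\mathsf G)\le Cnd+B.\tag{13}
$$

Furthermore, $\Xi_{ii}\ge w(x_i)^2/(1+b)$. Markov's inequality for $-\log w(x_i)$ shows that $\Pr(\tilde\alpha_i^2<\sigma)\le1/8$ for a small constant $\sigma$.

*Step 3: Many observations point in new directions.* Choose $\ell$ disjoint blocks of $q=\lfloor d/\ell\rfloor$ columns. Let $p_i$ be the tensor product of the first $\ell-1$ blocks of $\tilde x_i$, divided by $q^{(\ell-1)/2}$. Let $\mathcal B_i$ be the event that the squared distance from $p_i$ to the span of $p_1,\dots,p_{i-1}$ is below $\sigma$.

That span has dimension at most $q^{\ell-1}/2$. If $\tilde x_i$ were an independent standard normal vector, Lemma 1 would bound the probability of $\mathcal B_i$ by $e^{-L_1q}$. Here $L_1$ can be made as large as we wish by reducing $\sigma$. Data processing for relative entropy gives

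$$
L_1q\Pr(\mathcal B_i)\le\log2+E\operatorname{KL}(P_{\tilde x_i\mid\tilde x_1,\dots,\tilde x_{i-1}}\,\|\,\mathsf G).
$$

The last terms sum to $\operatorname{KL}(P_{\tilde X}\|\mathsf G)$, which is at most $Cnd$ by (12) and convexity. Thus $\sum_i\Pr(\mathcal B_i)\le n/8$ for a suitable constant $\sigma$.

By Markov's inequality, on an event $\mathcal A$ of probability at least $1/2$, at least $s=\lceil n/2\rceil$ indices have $\tilde\alpha_i^2\ge\sigma$ and avoid $\mathcal B_i$. Let $F$ be the matrix with columns $\tilde\alpha_ip_i$. A Gram determinant is a product of successive squared distances. On $\mathcal A$, some $s\times s$ principal minor of $F'F$ is therefore at least $\sigma^{2s}$. By interlacing, the top eigenvalues of $F'F$ satisfy $\lambda_1\cdots\lambda_s\ge\sigma^{2s}$.

*Step 4: The last block remains uncertain.* Let $\tilde X_\ell\in\mathbb R^{n\times q}$ be the last block. Let $\mathcal G$ be generated by $\mathcal Z$, $\tilde\alpha$, $M$, and all other columns of $\tilde X$. By (11), the sum (10) is at least

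$$
b^2d^{-2\ell}q^{\ell-1}\operatorname{mmse}(F\tilde X_\ell\mid\mathcal G).\tag{14}
$$

Put $\mathcal K=\operatorname{KL}(P_{\tilde X_\ell\mid\mathcal G}\|\mathsf G)$. The chain rule and (13) give $E\mathcal K\le Cnd+B$.

Let $\varsigma_{ja}$ be the variance, given $\mathcal G$, of column $a$ of $\tilde X_\ell$ along the $j$-th eigenvector of $F'F$. A scalar law with variance $\varsigma$ has relative entropy at least $-\frac12(1+\log\varsigma)$ with respect to $\mathsf G$. Since $\mathsf G$ is a rotation-invariant product measure,

$$
-\tfrac12\sum_{j\le s,\,a\le q}(1+\log\varsigma_{ja})\le\mathcal K.
$$

On $\mathcal A$, the inequality between arithmetic and geometric means gives

$$
\sum_{j\le s,\,a\le q}\lambda_j\varsigma_{ja}\ \ge\ sq\,\sigma^2\exp\Big(-1-\frac{2\mathcal K}{sq}\Big).
$$

We have $E[\mathcal K\mid\mathcal A]\le2E\mathcal K$. By Jensen's inequality, $\operatorname{mmse}(F\tilde X_\ell\mid\mathcal G)\ge C^{-1}nd\,e^{-CB/(nd)}$. Substituting into (14) completes the proof. □

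**Proof of Theorem 2(ii).** Take the smallest $\ell\ge2$ allowed in part (i). For large $d$, we have $\ell\le\lceil L\rceil+2$, and minimality gives $n\ge d^{\ell-2}/C$. Hence $\operatorname{Gap}(B)\ge C^{-1}Nd^{-2}e^{-CB/(nd)}$, which proves the first claim.

For the second, add independent $N(0,\sigma^2)$ noise to each entry of $(\alpha,X)$ and evaluate (3) at the noisy values. The kernel is bounded and $C$-Lipschitz, so the mean squared error per stock is at most $Cn^2d\sigma^2$. The mutual information is at most $\frac12n(d+1)\log(1+\kappa/\sigma^2)$. Take $\sigma^2=d^{-3L-3}$ and apply Fact 1. □

**Proof of Corollary 3.** Round $\hat\theta$ to a grid of mesh $d^{-2L-1}$. This gives a model of size at most $CP\log d$. The portfolio moves in $L^2$ by at most $d^{-L-1}$ times its norm. The Sharpe ratio is the inner product of the normalized portfolio with $\hat f(Y)$. Its square therefore changes by at most $4d^{-L-1}SR_*^2\le4b/d$. Now apply Theorem 2(ii). □

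## C Reduction to a Random Tensor

From here on, Assumption 3 holds and $n$ is at most polynomial in $d$. The Hermite expansion of $\varphi$ writes $\Omega$ as a convex combination of entrywise powers of $\Omega_0=I_T\otimes\Sigma_0$. By the Schur product theorem, every $\Omega^{\circ j}$ with $j\ge1$ has eigenvalues in $[1/\kappa,\kappa]$. In particular, $C^{-1}I\preceq\Gamma\preceq I$ and $v_\ell\asymp n$.

Norms of functions refer to the law of one row of $Y$. The monomials $y_A$ are orthonormal, and $E|\pi^\perp|^2=N\operatorname{mmse}(\hat f\mid M)$.

A random variable is $\tilde O(a)$ if, for every fixed $p$, its $L^p$ norm is at most $d^{o(1)}a$, uniformly over its indices. This property is preserved by products, conditional expectations, and maxima over polynomially many indices. The variables below have polynomially bounded moments. We may therefore discard *negligible* events, meaning events whose probability decays faster than every power of $d$. For the same reason, a factor $\tilde O(1)$ inside an expectation may be replaced by $d^{o(1)}$, at a negligible cost.

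Put $\mathcal Y=[-\log d,\log d]^d$ and $\tau=d^{-1/2}\log^2d$. Outside a negligible event, all rows of $X$ lie in $\mathcal Y$. For $x,y\in\mathcal Y$, $t=x'y/d$, and $\ell\ge2$,

$$
|Q_\ell(x,y)-t^\ell|\le C\tau^2(|t|+\tau)^{\ell-2}.\tag{15}
$$

Indeed, Newton's identities write $\ell!D_\ell d^{-\ell}Q_\ell$ as $t^\ell$ plus products, of total degree $\ell$, of the power sums $d^{-j}\sum_a(x_ay_a)^j$. Each product contains a sum with $j\ge2$, and such a sum is at most $\tau^j$ in absolute value. Finally, $\ell!D_\ell d^{-\ell}=1+O(1/d)$.

For a weight vector $\beta\in\mathbb R^n$, define

$$
V(\beta,X)=D_\ell^{-1/2}\Big(\sum_i\beta_ix_{i,A}\Big)_{|A|=\ell}.
$$

The function $\hat f_\ell=b_\ell\sum_i\alpha_iQ_\ell(x_i,\cdot)$ has coefficient vector $b_\ell D_\ell^{-1/2}V(\alpha,X)$.

**Lemma 2** *For the kernel (1) and each fixed $\ell\ge2$, there is a non-random orthogonal projection $\Pi$ of rank $O(d^{\ell-1})$ such that*

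$$
E\|(I-\Pi)\hat f-\hat f_\ell\|^2=o(n/D_\ell).
$$

**Proof.** Write $k(x,y)=b\,w_0(x)w_0(y)e^{\gamma t}$, with $w_0(x)=e^{-\gamma|x|^2/(2d)}$. Let $\Pi$ project on the span of two families: $w_0$ times the monomials of degree below $\ell$, and the monomials of degree $\ell$ with a repeated variable.

Expand $e^{\gamma t}$ in its Taylor series. As functions of $y$, the terms of $k$ of order below $\ell$ lie in the range of $\Pi$. So does $t^\ell-\ell!D_\ell d^{-\ell}Q_\ell(x,y)$. For independent rows $x$ and $y$, we have $t=\tilde O(d^{-1/2})$, $w_0=e^{-\gamma/2}+\tilde O(d^{-1/2})$, and $EQ_\ell^2=1/D_\ell$. Also $w_0(x)w_0(y)e^{\gamma|t|}\le1$, which controls the Taylor remainder. It follows that

$$
k(x,\cdot)=h_x+b_\ell Q_\ell(x,\cdot)+e(x,\cdot),\qquad \Pi h_x=h_x,\qquad Ee(x,y)^2\le d^{-\ell-1+o(1)}.
$$

By (9), $E\|\sum_i\alpha_ie(x_i,\cdot)\|^2\le nd^{-\ell-1+o(1)}$. For every unit function $\psi$, (9) also gives $E\langle\hat f_\ell,\psi\rangle^2\le b_\ell^2n/D_\ell^2$. Hence

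$$
E\|\Pi\hat f_\ell\|^2\le b_\ell^2\,n\operatorname{rank}(\Pi)/D_\ell^2=o(n/D_\ell).\qquad\square\tag{16}
$$

**Lemma 3** *Consider the setting of Theorem 4 with $\ell\in\{m+1,m+2\}$, or the setting of Theorem 6. There is a function $u$ of the data that is independent of $X$, has law $N(0,\Gamma)$, and satisfies*

$$
E|V(\alpha,X)-V(u,X)|^2=o(n).
$$

**Proof.** Let $K_\ell=(Q_\ell(x_i,x_j))_{i,j}$. The columns of $X$ are i.i.d., so $x_i'x_j/d=\Omega_{ij}+\tilde O(d^{-1/2})$. By (15), the $(i,j)$ entry of $K_\ell-\Omega^{\circ\ell}$ is $\tilde O\big(d^{-1/2}(|\Omega_{ij}|+d^{-1/2})^{\ell-1}\big)$. Since $\sum_j\Omega_{ij}^2\le\kappa$,

$$
E\|K_\ell-\Omega^{\circ\ell}\|_{HS}^2\le d^{o(1)}(n/d+n^2/d^\ell)=o(n).\tag{17}
$$

For the kernel (1), split the Taylor series of $e^{\gamma t}$ after order $m$. This writes $K=K^{lo}+K^{hi}$, with both parts positive semi-definite and $\operatorname{rank}K^{lo}=O(d^m)=o(n)$. The tail of the series vanishes to order $m+1$ at zero. The entries of $K^{hi}-\sum_{j>m}b_j\Omega^{\circ j}$ therefore obey the entrywise bound above with $\ell=m+1$, and hence also (17). In Theorem 6, take $K^{lo}=0$ and $K^{hi}=bK_\ell$. In both cases, the resolvent identity gives

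$$
E\|(I+K)^{-1}-\Gamma\|_1\le o(n)+\sqrt n\,E\|I+K^{hi}-\Gamma^{-1}\|_{HS}=o(n).
$$

By Fact 5, $\Xi=(I+K)^{-1/2}-\Gamma^{1/2}$ satisfies $E\|\Xi\|_{HS}^2=o(n)$. Also $\|\Xi\|\le1$.

The vector $\zeta=(I+K)^{1/2}\alpha$ is standard normal and independent of $X$. Set $u=\Gamma^{1/2}\zeta$. The error in the lemma equals

$$
E\operatorname{tr}(K_\ell\Xi^2)\le\kappa E\|\Xi\|_{HS}^2+E\big[\|K_\ell-\Omega^{\circ\ell}\|_{HS}\|\Xi\|_{HS}\big]=o(n).\qquad\square
$$

From now on, $V=V(u,X)$, with $u\sim N(0,\Gamma)$ independent of $X$. Note that $E|V|^2=v_\ell$.

## D The Coefficient Regime

**Lemma 4** *If $\ell\ge2$ and $n\ge d^{\ell-1+\epsilon}$, then $\mathcal W_2^2\big(V,N(0,v_\ell I/D_\ell)\big)=o(n)$.*

**Proof.** Condition on $u$. Put $F=D_\ell^{1/2}V$ and $v=u'\Omega^{\circ\ell}u\ge|u|^2/\kappa$. Then $\operatorname{Cov}(F)=vI$.

Write $X=\varphi(Z)$, where $Z$ has i.i.d. $N(0,\Omega_0)$ columns. Let a dot denote a derivative and, with $G$ standard normal, define

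$$
\chi(z)=\int_0^1E\,\dot\varphi\big(sz+\sqrt{1-s^2}\,G\big)\,ds .
$$

Then $\varphi(z)=z\chi(z)-\dot\chi(z)$, as one checks on Hermite polynomials. The functions $\chi,\dot\chi,\dot\varphi,\ddot\varphi$ are bounded.

For each $A$, integrate by parts in the column $a=\max A$. This gives $E[F\psi(F)]=E[\Theta\nabla\psi(F)]$, where $\Theta_{A\tilde A}=0$ if $a\notin\tilde A$, and otherwise

$$
\Theta_{A\tilde A}=p'\Omega_0\tilde p,\qquad p_i=u_i\,x_{i,A\setminus a}\,\chi(Z_{ia}),\qquad \tilde p_i=u_i\,x_{i,\tilde A\setminus a}\,\dot\varphi(Z_{ia}).
$$

Taking linear $\psi$ shows that $E\Theta=vI$.

Both $p_i$ and $\tilde p_i$ depend only on row $i$ of $Z$. They and their gradients are bounded by $|u_i|\tilde O(1)$. The Poincaré inequality gives $\operatorname{Var}(\Theta_{A\tilde A})\le d^{o(1)}\|u\|_\infty^2|u|^2$. At most $D_\ell d^{\ell-1}$ entries of $\Theta$ are non-zero. Applying Fact 4 to $F/\sqrt v$ and rescaling,

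$$
\mathcal W_2^2\big(P_{V\mid u},N(0,vI/D_\ell)\big)\le\frac1{D_\ell v}\sum_{A,\tilde A}\operatorname{Var}(\Theta_{A\tilde A})\le d^{\ell-1+o(1)}\|u\|_\infty^2 .
$$

The right side has expectation $o(n)$. Replacing $v$ by its mean $v_\ell$ costs $E(\sqrt v-\sqrt{v_\ell})^2\le\operatorname{Var}(v)/v_\ell\le C$. □

## E The Memorization Regime

This section proves the main step toward the exact frontier.

**Proposition 7** *Let Assumption 3 hold, with $\ell\ge3$ and $n\le d^{\ell-1-\epsilon}$. If $B/(nd)\to r\in(0,\infty)$, then*

$$
\inf_{M:\ I((u,X);M)\le B}\operatorname{mmse}(V\mid M)=v_\ell\Delta_\ell(r)+o(n).
$$

Every summary has $0\preceq\hat\Omega\preceq\Omega$, so $0\le\Delta_\ell\le1$ by the Schur product theorem. Mixing two summaries with a coin included in $W$ shows that $\Delta_\ell$ is convex. It is therefore $(2/r)$-Lipschitz on $[r/2,\infty)$, and changes of $o(1)$ in the rate are harmless.

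### E.1 Attaining the Bound

Take a summary with rate at most $B/(nd)-d^{-1/2}$ that is optimal in (7) up to $o(n)$. Let $u^\circ$ be an independent copy of $u$, and put $\tilde u=\sqrt{1-1/d}\,u+d^{-1/2}u^\circ$. Then $\tilde u\sim N(0,\Gamma)$, $I(u;\tilde u)=\frac n2\log d$, and $E|V(\tilde u,X)-V|^2=O(n/d)$.

Draw $W$ from its conditional law given that its weight vector is $\tilde u$. Independently for each column $X_{\cdot a}$, draw $U_a$ from the law of $U$ given $W$ and $\xi=X_{\cdot a}$. The variable $M=(W,U_1,\dots,U_d)$ carries information at most $\frac n2\log d+d\,I(\xi;U\mid W)\le B$.

Given $M$, the columns are independent, with means $\hat\xi_{\cdot a}$. Given $W$, these means are i.i.d. with second moment matrix $\hat\Omega$. Hence

$$
E\big|E[V(\tilde u,X)\mid M]\big|^2=\frac1{D_\ell}\sum_{|A|=\ell}E\Big(\sum_i\tilde u_i\prod_{a\in A}\hat\xi_{ia}\Big)^2=E[\tilde u'\hat\Omega^{\circ\ell}\tilde u].
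$$

This proves the upper bound in Proposition 7.

### E.2 Only Close Matches Matter

Let $\delta=d^{-1/10}$ and $g(t)=\big(\operatorname{sign}(t)(|t|-\delta)_+\big)^\ell$. Then

$$
|g(t)-t^\ell|\le\ell\delta|t|^{\ell-1}.\tag{18}
$$

For an $n\times n$ matrix $t$, define $\mathcal P(t)=\sum_{i,j}u_iu_jg(t_{ij})$. Let $\mathcal R(t)$ be the largest sum of $(|t_{ij}|-\tau)_+^2$ along a row or a column. The function $\mathcal R$ is convex.

**Lemma 5** *Let $(u,X^*)$ have the same law as $(u,X)$, with arbitrary dependence between $X$ and $X^*$. Put $t_{ij}=x_i'x_j^*/d$. Then $\mathcal R(t)=\tilde O(1)$, and*

$$
V(u,X)'V(u,X^*)=\mathcal P(t)+\tilde O\big(n(\delta+d^{-\epsilon/2})\big).
$$

**Proof.** We prove bounds that hold uniformly over $y\in\mathcal Y$. Write $t_j=x_j'y/d$. Let $\vartheta$ be the piecewise linear function that equals one on $[-2\tau,2\tau]$ and zero outside $[-3\tau,3\tau]$. Define

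$$
F_y=\Big(\sum_j(|t_j|-\tau)_+^2\Big)^{1/2},\qquad G_y=\sum_ju_jQ_\ell(x_j,y)\vartheta(t_j).
$$

For fixed $y$, each $t_j$ is sub-Gaussian with variance proxy $C\log^2d/d$. Thus $EF_y\le1$ for large $d$. As a function of the underlying standard normal variables, $F_y$ has Lipschitz constant $C\log d/\sqrt d$. Therefore

$$
\Pr(F_y>1+\log^2d)\le e^{-d\log^2d/C}.
$$

Given $X$ with rows in $\mathcal Y$, the variable $G_y$ is centered normal. Its variance is at most $Cn\tau^{2\ell}$, by (15). Hence $|G_y|\le\sqrt{nd}\,\tau^\ell\log d$, except with probability $2e^{-d\log^2d/C}$.

Outside a negligible event, both functions have polynomially bounded Lipschitz constants in $y$. A grid in $\mathcal Y$ with a sufficiently small polynomial mesh has $e^{O(d\log d)}$ points. A union bound gives

$$
\sup_{y\in\mathcal Y}F_y=\tilde O(1),\qquad \sup_{y\in\mathcal Y}|G_y|=\tilde O(d^{-\epsilon/2}).
$$

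The difference $Q_\ell(x_j,y)(1-\vartheta(t_j))-g(t_j)$ vanishes when $|t_j|\le2\tau$. Otherwise, (15) and (18) bound it by $C\delta|t_j|^{\ell-1}$. Since $\ell\ge3$, this is at most $d^{o(1)}\delta(|t_j|-\tau)^2$. Consequently,

$$
\sup_{y\in\mathcal Y}\Big|\sum_ju_jQ_\ell(x_j,y)-\sum_ju_jg(t_j)\Big|=\tilde O(\delta+d^{-\epsilon/2}).
$$

The same bounds hold for $X^*$. Evaluate the bounds for each matrix at the rows of the other, and use $V(u,X)'V(u,X^*)=\sum_{i,j}u_iu_jQ_\ell(x_i,x_j^*)$. □

**Lemma 6** *If $\mathcal R(s)$ and $\mathcal R(t)$ are $\tilde O(1)$ and $|s_{ij}-t_{ij}|\le e_i+e_j$ for all $i,j$, then*

$$
|\mathcal P(s)-\mathcal P(t)|\le\tilde O(\delta^{-2})\sum_ie_i .
$$

**Proof.** Only entries with $\max(|s_{ij}|,|t_{ij}|)>\delta$ contribute. Each row and column contains $\tilde O(\delta^{-2})$ of them. All entries of $s$, $t$, and $u$ are $\tilde O(1)$, so each contribution is at most $\tilde O(1)(e_i+e_j)$. □

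### E.3 No Model Does Better

Let $I((u,X);M)\le B$. We construct a summary that explains as much of $V$ as $M$ does, up to $o(n)$.

*Step 1: A refinement that makes overlaps predictable.* Start with $\mathcal F_0=\sigma(u,M)$, so that $I(X;\mathcal F_0)\le B$. Given $\mathcal F_h$, let $\bar X=E[X\mid\mathcal F_h]$, and draw a conditionally independent copy $X^*$ of $X$. Put

$$
e_i=\max_j|(x_i-\bar x_i)'x_j^*|/d .
$$

Form $\mathcal F_{h+1}$ by adding $X^*$ and, for each $i$, the index $j(i)$ and the sign that attain this maximum. The copy adds no information about $X$. The indices and signs add at most $n\log(2n)$.

Let $\bar X^+=E[X\mid\mathcal F_{h+1}]$. Conditioning on $\mathcal F_{h+1}$ and applying the Cauchy–Schwarz inequality gives

$$
d\,E\sum_ie_i\le E\sum_i\big|(\bar x_i^+-\bar x_i)'x^*_{j(i)}\big|\le\big(E\|\bar X^+-\bar X\|_{HS}^2\big)^{1/2}\big(nd^{1+o(1)}\big)^{1/2}.
$$

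The terms $E\|\bar X^+-\bar X\|_{HS}^2$ are second moments of martingale increments, so their sum over $h$ is at most $nd$. One of the first $\lceil\sqrt d\rceil$ is at most $n\sqrt d$. Fix that stage $h$, with its $\bar X$ and $X^*$, and write $\mathcal F=\mathcal F_h$. Then

$$
I(X;\mathcal F)\le B+o(nd),\qquad E\sum_ie_i\le nd^{-1/4+o(1)}.\tag{19}
$$

Put $t=X(X^*)'/d$ and $s=E[t\mid\mathcal F]=\bar X\bar X'/d$. Lemma 5 and convexity give $\mathcal R(s)=\tilde O(1)$. We also have

$$
|t_{ij}-s_{ij}|\le e_i+\tilde e_j,\qquad \tilde e_j=\max_i|\bar x_i'(x_j^*-\bar x_j)|/d .
$$

Since $\bar X=E[X\mid\mathcal F,X^*]$, Jensen's inequality and the symmetry between $X$ and $X^*$ give $E\tilde e_j\le Ee_j$. Now use Lemmas 5 and 6, together with $\delta^{-2}d^{-1/4}=d^{-1/20}$:

$$
E\big|E[V\mid M]\big|^2\le E\big|E[V\mid\mathcal F]\big|^2=E[V(u,X)'V(u,X^*)]=E\mathcal P(s)+o(n).\tag{20}
$$

*Step 2: Recording the large overlaps.* Round the entries of $s/\delta$ toward zero. Let $W$ consist of $u$ and the resulting integer matrix.

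The absolute entries of this matrix sum to at most $4n\mathcal R(s)/\delta^2$. It can be written as a list of that many signed positions, followed by a stop symbol, from an alphabet of size $2n^2+1$. Since $u$ is independent of $X$,

$$
I(X;W)\le nd^{1/5+o(1)}.\tag{21}
$$

Let $\bar s=E[s\mid W]$, so that $\mathcal R(\bar s)=\tilde O(1)$. The entry $\bar s_{ij}$ lies in the closure of the rounding cell of $s_{ij}$. If $|s_{ij}|<\delta$, then $g$ vanishes at both. Otherwise $|g(s_{ij})-g(\bar s_{ij})|\le\ell\delta|s_{ij}|^{\ell-1}$. Summing with the bound on $\mathcal R(s)$ gives

$$
\mathcal P(s)=\mathcal P(\bar s)+\tilde O(\delta n).\tag{22}
$$

*Step 3: Passing to one characteristic.* Choose $a$ uniformly from $\{1,\dots,d\}$, independently of everything else. Set $\xi^0=X_{\cdot a}$ and $U=(\mathcal F,a)$. The variable $W$ is a function of $U$. Because the columns are i.i.d., (19) and (21) give

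$$
I(\xi^0;U\mid W)\le\frac{I(X;\mathcal F)}d\le(r+o(1))n,\qquad I(\xi^0;W)\le\frac{I(X;W)}d\le nd^{-4/5+o(1)}.
$$

Moreover, $\bar\xi=E[\xi^0\mid U]=\bar X_{\cdot a}$ satisfies $E[\bar\xi\bar\xi'\mid W]=\bar s$.

It remains to make the column independent of $W$. Given $W$, couple $\xi^0$ optimally with a vector $\xi$ that has the unconditional law of a column. Draw $\xi$ independently of $U$, given $(W,\xi^0)$. Then $\xi$ is independent of $W$. By data processing, $(W,U)$ is a summary of $\xi$ with rate at most $r+o(1)$. Fact 3 gives

$$
E|\xi-\xi^0|^2\le C\,I(\xi^0;W)\le nd^{-4/5+o(1)}.
$$

Let $\hat\xi$ and $\hat\Omega$ belong to this summary, and put $\hat e_i^2=E[(\hat\xi_i-\bar\xi_i)^2\mid W]$. Then

$$
E\sum_i\hat e_i\le nd^{-2/5+o(1)},\qquad |\bar s_{ij}-\hat\Omega_{ij}|\le\hat e_i\,\bar s_{jj}^{1/2}+\hat e_j\,\hat\Omega_{ii}^{1/2}\le\tilde O(1)(\hat e_i+\hat e_j).
$$

Each row of $\hat\Omega$ has squared norm at most $\kappa^2$. Lemma 6 and (18) therefore give

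$$
E\mathcal P(\bar s)=E\mathcal P(\hat\Omega)+o(n)=E[u'\hat\Omega^{\circ\ell}u]+o(n)\le v_\ell\big(1-\Delta_\ell(r)\big)+o(n).
$$

Combine this with (20), (22), and $E|V|^2=v_\ell$. This proves Proposition 7. □

## F Proofs of Proposition 5 and Theorems 4 and 6

**Proof of Proposition 5.** (i) The Schur product theorem gives $u'\hat\Omega^{\circ\ell}u\le\kappa\sum_iu_i^2\hat\Omega_{ii}$. Fact 3 gives $E\operatorname{tr}\hat\Omega=E|\hat\xi|^2\le Crn$. Since $\hat\Omega_{ii}\le1$, the Cauchy–Schwarz inequality yields $1-\Delta_\ell(r)\le C\sqrt r$. This also shows that $\Delta_\ell(0)=1$.

Next, write

$$
\Omega^{\circ\ell}-\hat\Omega^{\circ\ell}=\sum_{j=0}^{\ell-1}\Omega^{\circ j}\circ\hat\Omega^{\circ(\ell-1-j)}\circ(\Omega-\hat\Omega).\tag{23}
$$

Each term is positive semi-definite, and the last dominates $\kappa^{-1}\operatorname{diag}(1-\hat\Omega_{ii})$. The Gaussian bound on entropy gives

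$$
\tfrac12E\sum_i\log\big(2\pi e(1-\hat\Omega_{ii})\big)\ge h(\xi\mid W,U)\ge-Cn-rn.
$$

Also $E\log u_i^2\ge-C$. By Jensen's inequality, $E\sum_iu_i^2(1-\hat\Omega_{ii})\ge C^{-1}ne^{-2r}$. This is the second lower bound.

For the upper bound, let $U$ be $\xi$ plus independent normal noise of variance $\sigma^2=1/(e^{2r}-1)$. The rate is at most $r$, and $\Omega-\hat\Omega\preceq\sigma^2I$. Each term in (23) is then at most $\sigma^2I$.

(ii) Rescale $u$ to be standard normal. For any summary,

$$
u'\hat\Omega^{\circ\ell}u\le\sum_iu_i^2\sum_j|\hat\Omega_{ij}|^\ell\le\sum_iu_i^2\big((\hat\Omega^2)_{ii}\big)^{\ell/2}\le\sum_iu_i^2(\hat\Omega^\ell)_{ii}.
$$

The last step is Jensen's inequality for the spectral measure of $\hat\Omega$ at coordinate $i$. The Gaussian bound on entropy gives $I(\xi;U\mid W)\ge-\frac12E\operatorname{tr}\log(I-\hat\Omega)$.

Draw $i$ uniformly, set $z=u_i$, and draw $\rho$ from that spectral measure. It follows that $1-\Delta_\ell(r)$ is at most the supremum of $E[z^2\rho^\ell]$ subject to $-\frac12E\log(1-\rho)\le r$. Conversely, any rule $\rho(z)$ is attained by observing each $\xi_i$ through its own Gaussian channel, with squared correlation $\rho(u_i)$.

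The derivative of the objective in (8) has the sign of $\ell z^2\rho^{\ell-1}(1-\rho)-\lambda$. The maximizer is thus either zero or the larger root of this expression, and that root increases with $z^2/\lambda$. The switch occurs at a single value of $z^2/\lambda$. There the objective and its derivative both vanish at the root, which gives $\rho=1-e^{-y_\ell}$. By dominated convergence, the rate is continuous in $\lambda$, and it ranges over $(0,\infty)$. The Lagrangian maximizer with rate $r$ solves the constrained problem. □

**Proof of Theorem 4.** Take $\ell=m+1$ in part (i) and $\ell=m+2$ in part (ii). By Lemmas 2 and 3, uniformly over models,

$$
E|\pi^\perp|^2=N\operatorname{mmse}(\Pi\hat f\mid M)+\frac{Nb_\ell^2}{D_\ell}\big(\operatorname{mmse}(V\mid M)+o(n)\big).\tag{24}
$$

For the lower bounds, drop the first term. In part (i), couple $V$ with the Gaussian vector of Lemma 4, conditionally independently of $M$ given $V$. The Gaussian vector has mutual information at most $B$ with $M$. Fact 2 gives $\operatorname{mmse}(V\mid M)\ge v_\ell e^{-2r}-o(n)$. In part (ii), use Proposition 7 when $r>0$. The case $r=0$ follows from monotonicity in $B$ and Proposition 5(i).

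For the upper bounds, note that $E\|\hat f\|^2\le b$. By Fact 2, $O(d^{\ell-1}\log d)=o(B)$ nats reduce $\operatorname{mmse}(\Pi\hat f\mid M)$ below $d^{-\ell-1}$. Spend a further $(1-o(1))B$ nats on $V$, using Fact 2 in part (i) and Proposition 7 in part (ii). If $r=0$, nothing needs to be spent on $V$. Generate the two messages independently given the data, so that their joint information is at most the sum. Fact 1 turns them into a model of size at most $B$. □

**Proof of Theorem 6.** The coefficient vector of $\hat f$ is exactly $bD_\ell^{-1/2}V(\alpha,X)$. By Lemma 3, $SR_*^2=Nb^2(v_\ell+o(n))/D_\ell$. The formula for $SR(rnd)$ follows from Lemma 3, Proposition 7, and Fact 1. The last claim follows from Proposition 5(i) on letting $r\downarrow0$. □

**Fixed features.** Suppose that a portfolio applies to each stock a linear combination of $o(D_{m+2})$ features that depend only on the seed. Add these features to the range of $\Pi$ in Lemma 2, with $\ell=m+2$. The bound (16) still holds. The squared Sharpe ratio of the portfolio is at most $NE\|\Pi\hat f\|^2=SR_*^2-S_{m+2}(1+o(1))$, as claimed in Section 3.3.

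**Variation in conditional means.** Under Assumptions 1 and 3, $\pi_j^\perp=\psi(y_j)$ with $\psi=\hat f-E[\hat f\mid M]$. Condition on $f$, the data, and the seed. The variance of the portfolio return then includes the additional term $\operatorname{Var}_Y\big(\sum_j\psi(y_j)f(y_j)\big)$. The Hermite expansion and the Schur product theorem bound this term by $\kappa N\|\psi f\|^2$. Both $f(y)$ and $\psi(y)$ are $\tilde O(1)$, so its expectation is at most $d^{o(1)}\mathcal L(\pi^\perp)$ whenever $\mathcal L(\pi^\perp)\ge1$. Under Assumption 3, the Sharpe ratio of the missed portfolio in Theorem 2(ii) therefore still diverges when this term is added to the variance in (2).
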